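# The Price of the Lunch: An Exact Computational–Statistical Trade-off in Newton Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sketched Newton methods replace each Newton solve by a few products with the Hessian. Recent work shows that, with gradient averaging, this saving leaves the limiting covariance unchanged. We determine what it does cost. Consider a high-dimensional Gaussian quadratic problem with $\tau$ adaptive sketches per sample. We prove that the best algorithm with $o(d^2)$ bits of memory has the risk of exact Newton *deprived of its last $D$ samples*. Here $\mathbb P(D\ge j)$ is the relative squared error of the optimal Krylov solver after $j(\tau+1)$ steps. This law is exact for each limiting Hessian spectrum. It holds for sample sizes both below and far above the dimension, and for both fixed and drifting minimizers. It is attained by running the conjugate gradient recursion backwards on a moving-average gradient. Adding $o(d)$ oblivious random sketches per sample gives no improvement. We also obtain the exact price in linear regression with averaged sample Hessians. The lower bounds are unconditional. They follow from a theorem of independent interest: on a randomly rotated matrix, no preconditioner of $o(d^2)$ bits saves even one Krylov step.

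## 1 Introduction

Estimation from a data stream is commonly posed as
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[F(x;\xi)],$$
with one sample arriving at a time. Online Newton methods precondition each stochastic gradient by a Hessian estimate $B_t$. Under standard conditions, their limiting covariance is $\Omega=B^{-1}\Sigma B^{-1}$, where $B$ and $\Sigma$ are the Hessian and the gradient covariance at the minimizer (Leluc and Portier, 2023). This is the local asymptotic minimax bound (Duchi and Ruan, 2021).

Sketched Newton methods avoid the linear solve and use only a few products $B_ts$ per sample. The early analyses found that this inflates the limiting covariance (Na and Mahoney, 2025; Wang, Du and Na, 2026; Du et al., 2026). Wang, Ye and Na (2026) then showed that a moving average of the gradients restores $\Omega$ for the averaged iterate. They called this a free lunch.

A limiting covariance is a coarse measure of cost, since discarding $o(T)$ of $T$ samples does not change it. In one setting of Wang, Ye and Na (2026, Table 1), the covariance trace after $10^5$ samples is still about 640 times $\operatorname{tr}\Omega$. Limit theory cannot tell how much of such a loss is forced by the computational budget. This raises the question:

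*What is the smallest risk that any algorithm can reach with a given number of Hessian sketches per sample?*

Known lower bounds do not answer it. Statistical bounds, including the finite-sample bounds of Jiang and Pananjady (2026), place no limit on computation. Oracle bounds (Nemirovsky, 1992; Drori and Taylor, 2022; Chewi et al., 2023) need fewer queries than dimensions, whereas a stream is usually much longer than $d$. Memory–sample bounds for regression (Sharan et al., 2019; OpenAI, 2026) have no Hessian oracle and do not give sharp constants. Trade-offs between speed and noise are known within families of momentum methods (Van Scoy and Lessard, 2021; Mohammadi et al., 2022). Pedregosa and Scieur (2020) find the optimal polynomial method for a given spectrum, without noise.

We answer the question for Gaussian quadratic problems. Suppose that the prior is worth $k_0$ samples. As $d\to\infty$, the smallest mean squared error under subquadratic memory is
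$$\operatorname{tr}(\Omega)\;\mathbb E\left[\frac{1}{k_0+(T-D)_+}\right],\qquad \mathbb P(D\ge j)=\Lambda_{j(\tau+1)}. \tag{1}$$
Here $\Lambda_n$ is the relative squared error of the best $n$-step Krylov solver on the Newton system. Exact Newton corresponds to $D=0$, and (1) is sharp for the *difference* between the two risks. Sketching thus acts as a delay, whose mean is the area under the solver's convergence curve.

The proof faces three **challenges**.

**(a)** Over a long stream, an algorithm sees enough products to reconstruct $B$. We must show that no subquadratic summary of them helps. We run one summary on order $d$ independent continuations of the stream, which makes an exponentially small probability small enough for a union bound over all summaries.

**(b)** For large $T$, the price is a term of order $T^{-2}$ beside a risk of order $T^{-1}$. We isolate it by comparing each algorithm with exact Newton along the same stream.

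**(c)** To attain (1), one sequence of products must act optimally on all samples at once, although they arrive at different times. Reversing the order of the conjugate gradient coefficients achieves this.

The **contributions** are the following.

**(a)** We give a gradient averaging method that stores three vectors, and compute its risk exactly for every $d$ and $T$ (Theorem 3.2).

**(b)** We prove a nonasymptotic lower bound for solving linear systems after arbitrary preprocessing (Theorem 4.1).

**(c)** We establish the delay law (Theorem 4.2). For a fixed minimizer, the price is a bounded number of samples. For a drifting minimizer, it is a permanent increase in risk.

**(d)** We find the exact price in linear regression, where the sketches act on the Hessian average. With oblivious sketches alone, the price diverges with the dimension (Theorem 4.5).

**Notation.** We write $\|x\|_W^2=x^\top Wx$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. The set $\mathcal P_n$ consists of the real polynomials $r$ of degree at most $n$ with $r(0)=1$. Throughout, $q=\tau+1$. Constants $c,C>0$ may change from line to line and do not depend on $d$ or $T$.

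## 2 Preliminaries

• **The Gaussian quadratic model.** Fix $B,\Sigma\succ0$ and let $\Omega=B^{-1}\Sigma B^{-1}$. The stochastic gradient in round $t$ is
$$g_t(x)=B(x-x_t^\star)+\xi_t=B(x-y_t),\qquad y_t=x_t^\star-B^{-1}\xi_t .$$
The vectors
$$\xi_t\sim\mathcal N(0,\Sigma),\qquad x_0^\star\sim\mathcal N(0,\eta_0\Omega),\qquad x_t^\star-x_{t-1}^\star\sim\mathcal N(0,\gamma\Omega)$$
are independent, with $\eta_0>0$ and $\gamma\ge0$. When $\gamma=0$, the minimizer is fixed and the prior is worth $k_0=1/\eta_0$ samples.

The loss is $\|\hat x-x_T^\star\|_W^2$, where $W=I$ gives the estimation error and $W=B$ gives twice the objective gap. Put $\omega=\operatorname{tr}(W\Omega)$.

• **Exact online Newton.** Let $x_0^{\rm e}=0$ and
$$x_t^{\rm e}=x_{t-1}^{\rm e}-\eta_tB^{-1}g_t(x_{t-1}^{\rm e})=(1-\eta_t)x_{t-1}^{\rm e}+\eta_ty_t,\qquad \eta_t=\frac{\eta_{t-1}+\gamma}{1+\eta_{t-1}+\gamma}.$$
For $\gamma=0$, the stepsize is $\eta_t=1/(k_0+t)$. This recursion is the Kalman filter, so Gaussian conditioning gives two facts. First, $x_t^\star-x_t^{\rm e}\sim\mathcal N(0,\eta_t\Omega)$ is independent of $y_1,\dots,y_t$. Second, the increment
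$$u_t=x_t^{\rm e}-x_{t-1}^{\rm e}\sim\mathcal N(0,w_t\Omega),\qquad w_t=\eta_{t-1}+\gamma-\eta_t,$$
is independent of $y_1,\dots,y_{t-1}$. By the first fact, every estimator satisfies
$$\mathbb E\|\hat x-x_T^\star\|_W^2=\omega\eta_T+\mathbb E\|\hat x-x_T^{\rm e}\|_W^2 . \tag{2}$$

• **Sketching algorithms.** The algorithm knows the problem up to an orthogonal matrix $Q$. That is, it faces the Hessian $QBQ^\top$, the minimizers $Qx_t^\star$, the noise $Q\xi_t$ and the loss matrix $QWQ^\top$. In each round it obtains, in this order:

1. the stochastic gradient at one point of its choice;
2. $\tau$ *adaptive sketches*, which are Hessian products with vectors chosen one after another.

It also receives $\tau'$ *oblivious sketches* per round. These are Hessian products with vectors that depend only on a random seed. Gaussian and Kaczmarz sketches are of this type.

Between rounds, the algorithm retains $M$ bits. The seed, the time index and all computation within a round are free, and all maps are merely measurable. Let $\mathcal R^\star$ be the infimum over algorithms of the supremum over $Q$ of the expected loss after round $T$.

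• **The Krylov error curve.** Define a probability measure $\nu_d$ on the spectrum of $B$ by
$$\int\phi\,d\nu_d=\operatorname{tr}\big(W\phi(B)\Omega\big)/\omega .$$

**Assumption 2.1.** As $d\to\infty$, the spectrum of $B$ stays in $[\mu,L]$ with $0<\mu<L$, and that of $\Sigma$ stays in a compact subset of $(0,\infty)$. The measures $\nu_d$ converge weakly to a measure $\nu$ with infinite support.

The matrices $B$ and $\Sigma$ need not commute. Define
$$\Lambda_n=\min_{r\in\mathcal P_n}\int r^2\,d\nu>0 .$$
For $W=B$, this is the limiting relative squared energy error of conjugate gradients (CG) on the system $Bz=\xi_t$. With $\kappa=L/\mu$, Chebyshev polynomials give
$$\Lambda_n\le\cosh^{-2}(n\theta),\qquad \theta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\ge\frac2{\sqrt\kappa}. \tag{3}$$

The minimizing polynomials satisfy the CG recursion (Hestenes and Stiefel, 1952):
$$r_0=\pi_0=1,\qquad r_{n+1}=r_n-\alpha_n\lambda\pi_n,\qquad \pi_{n+1}=r_{n+1}+\beta_{n+1}\pi_n . \tag{4}$$
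Its coefficients are $\alpha_n=\langle r_n,r_n\rangle/\langle\pi_n,\lambda\pi_n\rangle$ and $\beta_{n+1}=\langle r_{n+1},r_{n+1}\rangle/\langle r_n,r_n\rangle$, where $\langle\phi,\psi\rangle=\int\phi\psi\,\lambda\,d\nu$. We call them the *CG coefficients of $\nu$*.

## 3 Exact Risk with Gradient Averaging

The method below updates a moving-average gradient $m$ at every call and then takes a momentum step. It reads its coefficients in reverse order.

> **Algorithm 1: Reversed conjugate gradients with gradient averaging**
>
> **Initialize:** $x=v=m=0$ and $N=qT$.
>
> **For** $k=1,\dots,N$:
>
> 1. If $k=(t-1)q+1$ for some $t$, set $m\leftarrow(1-\eta_t)m+\eta_t\,g_t\big(x+(\eta_t^{-1}-1)v\big)$.
> 2. Otherwise, use one sketch to set $m\leftarrow m+Bv$.
> 3. Set $v\leftarrow\beta_{N-k+1}v-\alpha_{N-k}m$, and then $x\leftarrow x+v$.
>
> **Output:** $\hat x=x$.

The extrapolated query in step 1 is the implicit gradient transport of Arnold et al. (2019), who also combined it with momentum. The reversal is a form of Clenshaw's (1955) summation. The next lemma shows its effect on a moving target.

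**Lemma 3.1.** *Take any coefficients $(\alpha_n,\beta_n)$ and define $r_n$ by (4). Let $A$ be a square matrix, $x_0=v_0=c_0=0$, and $c_1,\dots,c_N\in\mathbb R^d$. Suppose*
$$v_k=\beta_{N-k+1}v_{k-1}-\alpha_{N-k}A(x_{k-1}-c_k),\qquad x_k=x_{k-1}+v_k .$$
*Then*
$$c_N-x_N=\sum_{k=1}^Nr_{N-k+1}(A)(c_k-c_{k-1}).$$

Each change of the target is therefore treated as if it had its own solver, with all the remaining products at its disposal.

**Theorem 3.2.** *For any coefficients, any $d$ and $T$, and any rotation $Q$, the risk of Algorithm 1 is*
$$\omega\eta_T+\omega\sum_{j=1}^Tw_{T-j+1}\int r_{qj}^2\,d\nu_d . \tag{5}$$

The CG coefficients of $\nu$ minimize the limits of all these integrals simultaneously. If only $\mu$ and $L$ are known, the Chebyshev coefficients bound the $j$th integral by $\cosh^{-2}(qj\theta)$.

## 4 Optimal Trade-off under Subquadratic Memory

We now show that no algorithm with subquadratic memory improves on (5). We first treat linear systems, and then turn to estimation.

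### 4.1 Linear solves after preprocessing

Fix $A,H,W\succ0$, a vector $h$, and integers $J\ge1$ and $n,\ell\ge0$. Let $z_1,\dots,z_J$ be independent $\mathcal N(0,H)$ vectors. Let $Y$ be any random object that contains real numbers $\zeta_1,\dots,\zeta_J$; it may depend on the $z_j$. Let $Q$ be a Haar orthogonal matrix independent of $(z,Y)$.

A *solver* tries to compute $Q(h+\sum_j\zeta_jz_j)$ under these rules.

- It starts with $Y$, $Qh$, $QAh$, the products of $QAQ^\top$ with $\ell$ fixed vectors, and **$M$ bits that are an arbitrary measurable function of $Q$**.
- It then makes $n$ adaptive products with $QAQ^\top$.
- It receives the right-hand side $QAz_j$ when $n_j-1$ of these products remain, where $1\le n_j\le n+1$.

For a polynomial $r$, put $\Gamma(r)=W^{1/2}r(A)Hr(A)W^{1/2}$. Define the Krylov error and the effective dimension by
$$E_k=\min_{r\in\mathcal P_k}\operatorname{tr}\Gamma(r),\qquad d_\star=\inf\left\{\frac{\operatorname{tr}\Gamma(r)}{\|\Gamma(r)\|}:\ \deg r\le n+1,\ \Gamma(r)\ne0\right\}.$$

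**Theorem 4.1.** *Let $\delta\in(0,1)$ and $K=(n+2)(n+J)$. Suppose*
$$K\le10^{-4}\delta^2d_\star,\qquad (n+1)\ell\le\delta d_\star/8,\qquad MK\le10^{-4}\delta^3d_\star^2 . \tag{6}$$
*Then, with probability at least $1-\exp(-\delta^2d_\star/200)$, the output $\hat x$ of any solver satisfies*
$$\Big\|Q^\top\hat x-h-\sum_{j=1}^J\zeta_jz_j\Big\|_W^2\ge(1-\delta)\sum_{j=1}^J\zeta_j^2E_{n_j}. \tag{7}$$

Under Assumption 2.1, with $A=B$ and $H=\Omega$, we have $d_\star\ge c_nd$ for each fixed $n$ (Lemma A.3). Take $J=1$. The theorem then says that a data structure of $o(d^2)$ bits, built from the whole matrix with unlimited computation, cannot lower the limiting Krylov error at any step. Some quantity like $d_\star$ is necessary, because a few outlying eigenvalues can be deflated with little memory.

### 4.2 The delay law

Let $D$ be a nonnegative integer random variable, independent of the data, with $\mathbb P(D\ge j)=\Lambda_{qj}$. Its mean is
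$$\Delta=\sum_{j\ge1}\Lambda_{qj}.$$

**Theorem 4.2.** *Let Assumption 2.1 hold, and fix $\tau\ge0$, $\eta_0>0$ and $\gamma\ge0$. Let $T\ge1$, $M$ and $\tau'$ depend on $d$ in any way such that*
$$d\log(dT)=o(M),\qquad M=o(d^2),\qquad \tau'=o(d).$$
*Then, as $d\to\infty$,*
$$\mathcal R^\star-\omega\eta_T=(1+o(1))\,\omega\sum_{j=1}^Tw_{T-j+1}\Lambda_{qj}=(1+o(1))\,\mathbb E\big\|x_T^{\rm e}-x_{(T-D)_+}^{\rm e}\big\|_W^2 . \tag{8}$$
*The upper bound is attained by Algorithm 1, without oblivious sketches. If $T$ is bounded, the condition $M=o(d^2)$ can be dropped.*

By (2), the right side of (8) is the excess risk of the delayed Newton iterate $x^{\rm e}_{(T-D)_+}$. For $\gamma=0$ and $W=I$, this gives (1).

**Corollary 4.3.** *In Theorem 4.2, suppose also that $T\to\infty$.*

**(a)** *If $\gamma=0$, then*
$$\mathcal R^\star=\frac{\omega}{k_0+T-\Delta+o(1)} .$$

**(b)** *If $\gamma>0$, then*
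$$\frac{\mathcal R^\star}{\omega}\to\eta_\infty+\gamma\Delta,\qquad \eta_\infty=\frac{\sqrt{\gamma^2+4\gamma}-\gamma}{2}.$$

In (a), exactly $\Delta$ samples are lost, whatever the prior weight. In (b), the risk exceeds that of exact Newton by a factor of at least $1+\sqrt\gamma\,\Delta$, however long the stream runs.

By (3), $0<\Delta\le\sqrt\kappa/(2q)$, and this order is attained. Take $\Sigma=I$, $W=B$, and a Marchenko–Pastur spectrum on $[(1-\rho)^2,(1+\rho)^2]$. Then $\alpha_n=1$, $\beta_n=\rho^2$ and $\Lambda_n=\rho^{2n}$ (see Deift and Trogdon, 2021). So $D$ is geometric, and
$$\Delta=\frac1{\rho^{-2q}-1}\sim\frac{\sqrt\kappa}{4(\tau+1)}\qquad(\kappa\to\infty).$$
The coefficients are constant here, so Algorithm 1 does not need to know $T$.

**Remark 4.4 (The memory threshold).** Suppose $\tau\ge1$ and $T\ge d$. An algorithm that stores $O(d^2)$ real numbers can read $B$ from $d$ sketches. It can also maintain $Bx_t^{\rm e}$ by averaging gradients at the origin, and hence output $x_T^{\rm e}$. The price then vanishes, so the exponent 2 in the memory condition is the right one.

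### 4.3 Linear regression with Hessian averaging

We next consider sampled Hessians. Up to an unknown rotation, let
$$b_t=a_t^\top x^\star+\varepsilon_t,\qquad a_t\sim\mathcal N(0,B),\quad \varepsilon_t\sim\mathcal N(0,1),\quad x^\star\sim\mathcal N(0,I),$$
with these variables independent. Put $A_t=I+\sum_{i\le t}a_ia_i^\top$. Exact online Newton is recursive least squares, $x_t^{\rm e}=A_t^{-1}\sum_{i\le t}a_ib_i$, which is also the posterior mean. Let $\mathcal R^{\rm e}$ be its mean squared error at time $T$.

In round $t$, the algorithm sees the whole sample $(a_t,b_t)$. It then takes $\tau$ adaptive and $\tau'$ oblivious sketches of $A_t$. The matrix $A_t$ is maintained for free, but can be read only through sketches. The bound of $M$ bits applies to the remaining working memory.

**Theorem 4.5.** *Let Assumption 2.1 hold with $\Sigma=B$ and $W=I$, so that $\Omega=B^{-1}$. Let $d\to\infty$ with $T\ge d^2$, $d\log^2T=o(M)$, $M=o(d^2)$ and $\tau'=o(d)$.*

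**(a)** *For fixed $\tau\ge1$,*
$$\mathcal R^\star-\mathcal R^{\rm e}=(1+o(1))\,\frac{\operatorname{tr}\Omega}{T^2}\sum_{j\ge1}\Lambda_{\tau j+1}.$$

**(b)** *For $\tau=0$ and $\tau'\ge1$, there is a constant $c>0$ such that, for all large $d$,*
$$\mathcal R^\star-\mathcal R^{\rm e}\ge c\,\frac{\operatorname{tr}\Omega}{T^2}\,\min\Big\{\frac d{\tau'},\ \frac{d^2}M\Big\}.$$

The unit $\operatorname{tr}(\Omega)/T^2$ is the value of one sample. The index in (a) is $\tau j+1$ because a rank-one sample no longer supplies a Hessian product.

Part (b) covers Gaussian and Kaczmarz sketch-and-project solvers with preset parameters, under any averaging scheme that fits in the memory. With fixed $\tau'$ and nearly linear memory, they lose at least order $d$ samples, up to logarithms. One adaptive sketch per sample reduces the loss to at most $\sqrt\kappa/2$ samples.

## 5 Conclusion

With subquadratic memory, a limited sketching budget has the same effect as a random delay in the data. The Krylov error curve gives the law of this delay, and gradient averaging attains it. The delay is invisible in the limiting covariance of a static problem, in agreement with Wang, Ye and Na (2026). It affects the leading term when the horizon is comparable to $\Delta$, or when the minimizer drifts.

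Our exact formulas are for quadratic losses and Gaussian data. Theorem 4.2 takes the prior and drift covariances proportional to $\Omega$. In general, the optimal method also uses the horizon and the measure $\nu$. We have not proved a matching upper bound for nonquadratic losses, and the trade-off for memory of order exactly $d^2$ remains open.

# Appendix

## A Preparation Lemmas

The first lemma is the standard gradual exposure of a Haar matrix; compare Lu (2021) and the block Krylov reduction of Chewi et al. (2023).

A *push* reveals $Qz$, and a *pull* reveals $Q^\top s$. The vector $z$ or $s$ is a function of the *history*. The history consists of everything revealed so far, together with auxiliary variables that are jointly independent of $Q$. Let $U$ be the span of all vectors $z$ pushed and all vectors $Q^\top s$ pulled so far.

**Lemma A.1.** *On an enlarged probability space, each pull can be assigned a vector $G\sim\mathcal N(0,I)$ with $Q^\top s\in U+\operatorname{span}(G)$, where $U$ is taken just before the pull. The vector $G$ is independent of the preceding history, including the vectors assigned earlier.*

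*Proof.* We claim that, given the history, $Q$ is known on $U$ and is a uniformly random isometry from $U^\perp$ to $(QU)^\perp$. This follows by induction. The next vector is determined by the history, and conditioning a uniform isometry on the image or preimage of a fixed vector leaves a uniform isometry between the complements.

At a pull, the component of $s$ in $QU$ is mapped into $U$. If the other component is nonzero, its image has a direction $e$ that is uniform on the unit sphere of $U^\perp$. Draw a fresh $G'\sim\mathcal N(0,I)$ and set
$$G=\|P_{U^\perp}G'\|\,e+P_UG',$$
where $P$ denotes orthogonal projection. If the other component is zero, set $G=G'$. In both cases, $G$ is standard Gaussian given the preceding history. Adding $G'$ to the history reveals nothing further about $Q$. ∎

**Lemma A.2.** *In the setting of Section 4.1, let $\delta\in(0,1)$ and let $V$ be a fixed subspace with $\dim V\le\delta d_\star/2$. Outside an event of probability at most*
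$$p=2\cdot9^K\exp(-\delta^2d_\star/100),$$
*all polynomials $r_1,\dots,r_J$ of degree at most $n+1$ and all $v\in V$ satisfy*
$$\Big\|\sum_jr_j(A)z_j-v\Big\|_W^2\ge(1-\delta)\sum_j\operatorname{tr}\Gamma(r_j).$$

*Proof.* For a tuple $\mathbf r=(r_1,\dots,r_J)$, the vector $Z(\mathbf r)=W^{1/2}\sum_jr_j(A)z_j$ is centered Gaussian with covariance $\Gamma=\sum_j\Gamma(r_j)$. By the definition of $d_\star$, we have $\|\Gamma\|\le\operatorname{tr}(\Gamma)/d_\star$.

Almost surely, $Z$ vanishes on the subspace of tuples with $\operatorname{tr}\Gamma=0$. The quotient by this subspace is Euclidean with squared norm $\operatorname{tr}\Gamma$. Its dimension is at most $J(n+2)\le K$.

Let $\Pi$ be the projection onto $(W^{1/2}V)^\perp$. The left side of the claim is at least $\|\Pi Z(\mathbf r)\|^2$. For a unit tuple,
$$\mathbb E\|\Pi Z(\mathbf r)\|^2\ge1-\dim(V)/d_\star\ge1-\delta/2 .$$
The quadratic form $\Psi(\mathbf r)=\|\Pi Z(\mathbf r)\|^2-\mathbb E\|\Pi Z(\mathbf r)\|^2$ has the law of $\sum_i\sigma_i(\chi_i^2-1)$. Here the $\chi_i$ are independent standard normals, $0\le\sigma_i\le1/d_\star$ and $\sum_i\sigma_i\le1$. Lemma 1 of Laurent and Massart (2000) states that
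$$\mathbb P\big(|\Psi|>2\|\sigma\|_2\sqrt x+2\|\sigma\|_\infty x\big)\le2e^{-x}.$$
At $x=\delta^2d_\star/100$, the threshold is at most $\delta/4$.

The unit sphere has a $1/4$-net with at most $9^K$ points. The supremum of $|\Psi|$ on the sphere is at most twice its maximum on the net (Vershynin, 2018, Chapter 4). Hence $\sup|\Psi|\le\delta/2$ with probability at least $1-p$, which proves the claim. ∎

**Lemma A.3.** *Let Assumption 2.1 hold, and suppose $\|A-B\|\to0$ and $\|H-\Omega\|\to0$. For each fixed polynomial $r$, we have $\operatorname{tr}\Gamma(r)/\omega\to\int r^2d\nu$. For each fixed $n$, we have $E_n/\omega\to\Lambda_n$, and $d_\star\ge c_nd$ for large $d$, with $c_n>0$.*

*Proof.* We have $\omega\asymp d$. Replacing $(A,H)$ by $(B,\Omega)$ changes $\operatorname{tr}\Gamma(r)$ by $o(d)$ and turns it into $\omega\int r^2d\nu_d$. This gives the first claim.

On polynomials of degree at most $n+1$, the quadratic forms $\operatorname{tr}\Gamma(r)/\omega$ therefore converge to $\int r^2d\nu$. The limit is positive definite because $\nu$ has infinite support. Hence the minima over $\mathcal P_n$ converge. By equivalence of norms on this finite-dimensional space, $\|\Gamma(r)\|\le C_n\int r^2d\nu$. This gives the bound on $d_\star$. ∎

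## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

Put $\beta_0\pi_{-1}=0$, so that $\pi_n=r_n+\beta_n\pi_{n-1}$ for all $n\ge0$. With $n=N-k$, define
$$I_k=r_n(A)x_k+\beta_n\pi_{n-1}(A)v_k .$$
Then $I_0=0$ and $I_N=x_N$. Moreover,
$$\begin{aligned}I_k&=r_n(A)x_{k-1}+\pi_n(A)v_k\\&=r_{n+1}(A)x_{k-1}+\beta_{n+1}\pi_n(A)v_{k-1}+\alpha_nA\pi_n(A)c_k\\&=I_{k-1}+(r_n-r_{n+1})(A)c_k .\end{aligned}$$
Thus $x_N=\sum_k(r_{N-k}-r_{N-k+1})(A)c_k$. Summation by parts gives the claim. ∎

### B.2 Proof of Theorem 3.2

The algorithm commutes with rotations, so take $Q=I$. Let $x_k,v_k,m_k$ be its variables after step $k$. Put $x_{-1}=0$ and $c_k=x^{\rm e}_{\lceil k/q\rceil}$. We claim that
$$m_k=B(x_{k-1}-c_k).$$
This holds for $k=0$, and a sketch step preserves it. At the gradient step of round $t$, the query point is $x_{k-2}+v_{k-1}/\eta_t$. Therefore
$$m_k=(1-\eta_t)B(x_{k-2}-x_{t-1}^{\rm e})+\eta_tB\big(x_{k-2}+v_{k-1}/\eta_t-y_t\big)=B(x_{k-1}-x_t^{\rm e}). \tag{9}$$

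The target $c_k$ jumps by $u_t$ at $k=(t-1)q+1$, where $N-k+1=q(T-t+1)$. Lemma 3.1 gives
$$x_T^{\rm e}-\hat x=\sum_{j=1}^Tr_{qj}(B)\,u_{T-j+1}.$$
The $u_t$ are independent and centered, with covariances $w_t\Omega$. Since $W$ commutes with $B$, equation (2) yields (5). ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

We call the $M$ preprocessed bits the *advice*. We remove it by passing to many independent instances, a device from lower bounds with preprocessing in cryptography; see Chung et al. (2020). Any randomness of the solver can be included in $Y$.

• **Step 1: independent copies.** Fix an advice string $\sigma$ that does not depend on $Q$. Let
$$k=\lfloor\delta d_\star/(16K)\rfloor .$$
By (6), $k\ge1$, and hence $k\ge\delta d_\star/(32K)$. Run the solver with advice $\sigma$ on $k$ independent copies of $(z,Y)$, one after another, with the same $Q$.

We describe this experiment by pushes and pulls.

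- First push $h$ and $Ah$, and perform the $\ell$ fixed products. All copies share these.
- At the start of each copy, add its $(z,Y)$ to the history.
- A product with $s$ is a pull of $s$ followed by a push of $AQ^\top s$.
- The arrival of a right-hand side is a push of $Az_j$.
- At the end of each copy, pull its output.

The shared part adds at most $2+2\ell$ dimensions to $U$. Each copy adds at most $2n+J+1\le2(n+J)$ dimensions.

• **Step 2: one copy, given the earlier ones.** Let $U_0$ be the space $U$ at the start of a copy. Let $G_1,\dots,G_{n+1}$ be the vectors that Lemma A.1 assigns to its pulls. Define
$$V_l=\operatorname{span}\big\{A^iu:\ 0\le i\le l,\ u\in U_0\cup\{G_1,\dots,G_{n+1}\}\big\}.$$
The vectors $z_j$ of this copy are independent of the earlier history. The $G_i$ are jointly independent of both. Hence, conditionally on the earlier history and on $V_n$, the $z_j$ are still independent $\mathcal N(0,H)$ vectors. Also,
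$$\dim V_n\le(n+1)\big(2+2\ell+2k(n+J)\big)\le2(n+1)\ell+4kK\le\delta d_\star/2 .$$

After $l$ products in this copy, we claim that
$$U\subseteq V_l+\operatorname{span}\{A^iz_j:\ j\text{ has arrived},\ 1\le i\le1+l_j\},$$
where $l_j$ counts the products made since $j$ arrived. Indeed, a pull stays in this space by Lemma A.1. The following push raises each power of $A$ by at most one. An arrival adds only $Az_j$.

Applying Lemma A.1 to the final pull, and using $h\in U_0$, we obtain
$$h+\sum_j\zeta_jz_j-Q^\top\hat x=\sum_jr_j(A)z_j-v .$$
Here $v\in V_n$, and the $r_j$ are random polynomials with $\deg r_j\le n_j$ and $r_j(0)=\zeta_j$. In particular, $\operatorname{tr}\Gamma(r_j)\ge\zeta_j^2E_{n_j}$.

Lemma A.2 is uniform over polynomials. So this copy violates (7) with conditional probability at most $p$. Consequently, all $k$ copies violate (7) with probability at most $p^k$.

• **Step 3: advice that depends on $Q$.** Let $\phi(Q,\sigma)$ be the probability, given $Q$, that one run with advice $\sigma$ violates (7). The copies are independent given $Q$, so Step 2 shows that $\mathbb E[\phi(Q,\sigma)^k]\le p^k$ for every $\sigma$. For any advice map $\sigma(Q)$, Jensen's inequality gives
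$$\mathbb E\,\phi(Q,\sigma(Q))\le\Big(\sum_{\sigma\in\{0,1\}^M}\mathbb E\big[\phi(Q,\sigma)^k\big]\Big)^{1/k}\le2^{M/k}p .$$
By (6), $M/k\le32\cdot10^{-4}\delta^2d_\star$ and $2\cdot9^K\le e^{3K}\le\exp(3\cdot10^{-4}\delta^2d_\star)$. Therefore
$$2^{M/k}p\le\exp\big((0.0023+0.0003-0.01)\,\delta^2d_\star\big)\le\exp(-\delta^2d_\star/200).\qquad∎$$

### C.2 Proofs of Theorem 4.2 and Corollary 4.3

Write $S_T=\sum_{j=1}^Tw_{T-j+1}\Lambda_{qj}$. The increment $u_{T-j+1}$ occurs in $x_T^{\rm e}-x^{\rm e}_{(T-D)_+}$ exactly when $D\ge j$. This proves the second equality in (8).

We will use the bounds
$$S_T\ge w_T\Lambda_q,\qquad w_{T-j+1}\le Cj^2w_T\quad(1\le j\le T). \tag{10}$$
For $\gamma=0$, the second follows from $w_t=1/((k_0+t)(k_0+t-1))$. For $\gamma>0$, it follows from $\gamma^2/(1+\gamma)\le w_t\le\max\{\eta_0,1\}+\gamma$.

• **Lower bound.** Fix $\delta\in(0,1)$. By (3) and (10), there is a $J_0$ such that, for every $T$, the terms with $j>J_0$ contribute at most $\delta S_T$. Put $J=\min\{J_0,T\}$ and $t_0=T-J$.

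Draw $Q$ from Haar measure. Condition on the seed and on the unrotated data $y_1,\dots,y_{t_0}$. The memory after round $t_0$ is then an $M$-bit function of $Q$. In Section 4.1, take
$$A=B,\qquad H=\Omega,\qquad h=x_{t_0}^{\rm e},\qquad \zeta_j=\sqrt{w_{T-j+1}},\qquad z_j=u_{T-j+1}/\zeta_j .$$

A solver can simulate the last $J$ rounds. The gradient at $x$ in round $t$ is $QBQ^\top x-QBy_t$, and
$$y_t=h+\sum_{t_0<i<t}u_i+u_t/\eta_t .$$
So this call is simulated by one product followed by the arrival of $QBz_{T-t+1}$. When $z_j$ arrives, $qj-1$ products remain. Thus $n=qJ$, $n_j=qj$ and $\ell=\tau'J$.

The numbers $n$ and $J$ are bounded, and $d_\star\ge cd$ by Lemma A.3. Hence (6) holds for large $d$. Theorem 4.1, Lemma A.3 and (2) give
$$\mathcal R^\star-\omega\eta_T\ge(1-\delta)(1-o(1))\,\omega\sum_{j\le J}w_{T-j+1}\Lambda_{qj}\ge(1-\delta)^2(1-o(1))\,\omega S_T .$$
Now let $\delta\to0$. If $T$ is bounded, take $J=T$. There is then no advice, so no bound on $M$ is needed.

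• **Upper bound.** Fix $n_0\ge1$. Use the CG coefficients of $\nu$ for $n<n_0$. For $n\ge n_0$, use $\alpha_n=1/(2L)$ and $\beta_n=0$. Then $\int r_n^2d\nu=\Lambda_n$ for $n\le n_0$. With $\varrho=1-1/(4\kappa)$, we also have
$$|r_n(\lambda)|\le\varrho^{\,n-n_0}|r_{n_0}(\lambda)|\qquad(n\ge n_0,\ \mu/2\le\lambda\le2L). \tag{11}$$
By (10) and (11), the sum in (5) is at most
$$(1+o(1))S_T+Cn_0^2\big(\Lambda_{n_0}+o(1)\big)w_T,$$
where $C$ does not depend on $n_0$. By (3), $n_0^2\Lambda_{n_0}\to0$ as $n_0\to\infty$. Since $w_T\le S_T/\Lambda_q$, this proves the upper bound in exact arithmetic.

It remains to store $(x,v,m)$ in $M$ bits. Put $c=x-v-B^{-1}m$. The calculation (9) shows that, from any state, $c$ evolves by $c\leftarrow(1-\eta_t)c+\eta_ty_t$. All but the last $n_0$ steps have the form $x\leftarrow x-B(x-c)/(2L)$. Hence a perturbation of the state is amplified by at most a constant at all later times. The exact states are centered Gaussian vectors with second moments $O(dT^2)$.

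Store each coordinate on a grid of mesh $(dT)^{-5}$ in $[-(dT)^5,(dT)^5]$. This takes $O(d\log(dT))$ bits. The probability of overflow is smaller than any negative power of $dT$, and the outputs have polynomially bounded fourth moments. Thus rounding changes the output by $O((dT)^{-4})$ in $L^2$. This is negligible, since $\omega S_T\ge cd/T^2$.

• **The corollary.** If $\gamma=0$, then $T^2w_{T-j+1}\to1$ for each $j$. If $\gamma>0$, then $\eta_t\to\eta_\infty$ and $w_t\to\gamma$. By (3), (10) and dominated convergence, $T^2S_T\to\Delta$ in the first case and $S_T\to\gamma\Delta$ in the second. Substituting in (8) proves both parts. ∎

### C.3 Proof of Theorem 4.5

Since $x_T^{\rm e}$ is the posterior mean, the excess risk of any algorithm is $\mathbb E\|\hat x-x_T^{\rm e}\|^2$, in unrotated coordinates.

Take a window of length $J=O(\sqrt T)$, and put $t_0=T-J$ and $A=A_{t_0}/T$. Number the samples in the window backwards, so that index $j$ refers to round $T-j+1$. Let $X\in\mathbb R^{J\times d}$ hold their covariates as rows $X_j^\top$. Let $b,\varepsilon\in\mathbb R^J$ hold their labels and noises. Define
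$$z_j=A^{-1}X_j,\qquad \Phi=XA^{-1}X^\top/T,\qquad \zeta=(I+\Phi)^{-1}(b-Xx_{t_0}^{\rm e}).$$
Gaussian conditioning gives
$$x_T^{\rm e}=x_{t_0}^{\rm e}+\frac1T\sum_{j=1}^J\zeta_jz_j . \tag{12}$$
Given the first $t_0$ samples, the $z_j$ are independent $\mathcal N(0,H)$ vectors with $H=A^{-1}BA^{-1}$. Given also $X$, we have $\zeta\sim\mathcal N(0,(I+\Phi)^{-1})$.

We use the standard covariance bound (Vershynin, 2018, Theorem 4.6.1). If $\sqrt{d/t}+s\le1$, then with probability at least $1-2e^{-ts^2}$,
$$\Big\|\frac1t\sum_{i\le t}a_ia_i^\top-B\Big\|\le CL\big(\sqrt{d/t}+s\big).$$
Since $d\le\sqrt T$, the event $\mathcal E=\{\|A-B\|\le T^{-1/5}\}$ fails with probability at most $2\exp(-cT^{3/5})$. Lemma A.3 applies uniformly on $\mathcal E$.

• **Lower bounds.** Draw $Q$ from Haar measure. Condition on the seed and on the first $t_0$ unrotated samples, and suppose that $\mathcal E$ holds. The memory after round $t_0$ is again an $M$-bit function of $Q$.

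Apply Theorem 4.1 with $h=x_{t_0}^{\rm e}$, coefficients $\zeta_j/T$, and the labels $b$ included in $Y$. The right-hand side $QAz_j$ is the observed covariate. A product with $A_t$ can be computed from one product with $A$ and the covariates that have arrived. So a solver can simulate the window with $n=\tau J$, $n_j=\tau j+1$ and $\ell=\tau'J$.

Under this conditioning, Jensen's inequality and the Gaussian law of $\zeta$ give
$$\mathbb E\zeta_j^2\ge\frac1{1+\mathbb E\Phi_{jj}}=1-O(d/T),\qquad \mathbb E\zeta_j^4\le3 .$$
By Cauchy–Schwarz, the exceptional event in Theorem 4.1 contributes $o(1)$ to each $\mathbb E\zeta_j^2$. Therefore, whenever $n$ is bounded and (6) holds,
$$\mathcal R^\star-\mathcal R^{\rm e}\ge(1-\delta)(1-o(1))\,\frac{\operatorname{tr}\Omega}{T^2}\sum_{j=1}^J\Lambda_{\tau j+1}.$$

For (a), condition (6) holds for any fixed $J$ and $\delta$ when $d$ is large. Let $J\to\infty$ and $\delta\to0$.

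For (b), we have $n=0$, $K=2J$ and $d_\star\ge cd$. So (6) holds with $\delta=1/2$ and $J=\lfloor c'\min\{d/\tau',d^2/M\}\rfloor$, for a small constant $c'>0$. Each term of the sum equals $\Lambda_1>0$, which proves (b).

• **Upper bound in (a).** Use the coefficients from Section C.2, with $n_0$ fixed. Choose $J=O(\log T)$ so that $\varrho^{2J}\le T^{-3}$, and put $N=\tau J+1$.

During the first $t_0$ rounds, accumulate $\sum_ta_tb_t$. Also run SGD from the origin with stepsize $s=2\log T/(\mu t_0)$, and call its output $\tilde x$. For large $d$, we have $s\le1/(L(d+2))$. The Gaussian fourth moment formula then shows that the SGD errors $e_t$ satisfy
$$\mathbb E\|e_{t+1}\|^2\le(1-s\mu)\,\mathbb E\|e_t\|^2+s^2Ld .$$
Hence $\mathbb E\|\tilde x-x^\star\|^2=O(d\log T/T)$.

Store the window samples, so that each sketch of $A_t$ yields a product with $A$. Put $\tilde\zeta=b-X\tilde x$. Run the recursion of Lemma 3.1 with the targets
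$$c_k=x_{t_0}^{\rm e}+\frac1T\sum_{j:\ N-\tau j\le k}\tilde\zeta_jz_j .$$
The vectors $Ac_k$ are known from the stored data. Step 1 needs no product, and each later step $k$ needs only $Ax_{k-1}$. Step $N-\tau j$ can be completed just after sample $j$ arrives, using a product from the preceding round. So the recursion uses $\tau$ sketches per round.

By Lemma 3.1 and (12),
$$T(x_T^{\rm e}-\hat x)=\sum_j\varepsilon_j\,r_{\tau j+1}(A)z_j+T\,r_N(A)x_{t_0}^{\rm e}+R,$$
where
$$R=\sum_j(\zeta_j-\varepsilon_j)z_j-\sum_j(\tilde\zeta_j-\varepsilon_j)\big(I-r_{\tau j+1}(A)\big)z_j .$$
We bound the second moments of these three terms on $\mathcal E$.

*First term.* The noises $\varepsilon_j$ are independent of $(A,X)$. By Lemma A.3 and (11), the second moment is at most
$$\operatorname{tr}(\Omega)\Big(\sum_{j\ge1}\Lambda_{\tau j+1}+\frac{\Lambda_{n_0}}{1-\varrho^2}+o(1)\Big).$$

*Second term.* By (11) and $\mathbb E\|x_{t_0}^{\rm e}\|^2\le d$, the second moment is $O(d/T)$.

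*Third term.* We have $\|R\|\le C\|X\|_F\big(\|\zeta-\varepsilon\|+\|\tilde\zeta-\varepsilon\|\big)$, and
$$\tilde\zeta-\varepsilon=X(x^\star-\tilde x),\qquad \zeta-\varepsilon=(I+\Phi)^{-1}\big(X(x^\star-x_{t_0}^{\rm e})-\Phi\varepsilon\big).$$
On $\mathcal E$, we have $\|\Phi\|\le C\|X\|_F^2/T$, and the posterior covariance at time $t_0$ has trace $O(d/T)$. The pair $(X,\varepsilon)$ is independent of $x^\star$ and the earlier samples. Gaussian moment bounds therefore give
$$\mathbb E\big[\|R\|^2\mathbf 1_{\mathcal E}\big]=O\Big(\frac{J^2d^2\log T}T+\frac{J^4d^3}{T^2}\Big)=o(d).$$

Finally, project the output onto the ball of radius $T$. The events $\mathcal E^c$ and $\{\|x_T^{\rm e}\|>T\}$ have probability smaller than any negative power of $T$, so they contribute negligibly. Outside these events, the projection does not increase the error.

The algorithm stores $O(\log T)$ vectors. Outside another event of superpolynomially small probability, the SGD steps are nonexpansive and all stored values are polynomially bounded in $T$. The $N=O(\log T)$ solver steps amplify rounding errors by at most a power of $T$. Hence $O(\log T)$ bits per coordinate suffice, for a total of $O(d\log^2T)$ bits.

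Since $\operatorname{tr}\Omega\asymp d$, letting $d\to\infty$ and then $n_0\to\infty$ proves the upper bound in (a). ∎
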